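# Minimum Cost Integer Multicommodity Flows on a Few Rings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shepherd and Zhang find a cheap integer multicommodity flow on a ring by adding one unit of capacity to every link. We ask what happens when no capacity may be added and the ring has a few chords. Let $\gamma$ be the largest cyclomatic number of a block of the undirected supply graph. For every fixed $\gamma$, we find a minimum cost integer flow in randomized polynomial time. The number of commodities is arbitrary, and capacities and demands are given in binary. Edge costs are nonnegative, are given in unary, and may depend on the commodity. If $\gamma\le 2$ and all commodities have the same edge costs, there is a deterministic polynomial algorithm that also accepts binary costs. For every fixed $\gamma\ge4$, deciding feasibility is polynomially equivalent to Exact Matching in general graphs. Feasibility is also W[1]-hard with parameter $\gamma$. Whether randomness can be avoided for $\gamma=3$ remains open.

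**Keywords:** *Integer multicommodity flow, multi-ring networks, cyclomatic number, exact matching.*

## 1 Introduction

We are given a connected undirected *supply graph* $G=(V,E)$ on $n$ nodes with capacities $u:E\to\mathbb Z_+$, and a *demand graph* $H=(V,F)$ with positive integer demands $h$. Both graphs may have parallel edges. A *flow* assigns a value $x_f(P)\ge0$ to every demand $f$ and simple path $P$ joining its ends. It is *feasible* if

$$\sum_P x_f(P)=h(f)\qquad(f\in F),\tag{1}$$

$$\ell(e):=\sum_f\sum_{P\ni e}x_f(P)\le u(e)\qquad(e\in E).\tag{2}$$

We call $\ell(e)$ the *load* of $e$, and we call an integer flow a *routing*. Each demand has edge costs $w^f:E\to\mathbb Z_+$, and a flow costs $\sum w^f(P)x_f(P)$. Costs are *uniform* if $w^f$ does not depend on $f$. We write $L$ for the binary length of the input, $K$ for the total demand, and $W$ for one plus the largest edge cost.

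Rings are well understood. Feasibility of flows is settled by Okamura and Seymour [19], and feasibility of routings by Frank [8]. For a class of costs that includes the uniform ones, Shepherd and Zhang [23] find a half-integral optimal flow. They round it to a routing of no greater cost by raising every capacity by one. Their motivation includes multi-ring networks, but their algorithm treats a single ring. It is natural to ask for the complexity of optimal routing, within the given capacities, on two, three or any fixed number of rings.

Define the *ring number* $\gamma$ of $G$ as the largest value of $|E'|-|V'|+1$ over its blocks $(V',E')$. Thus a ring with $\gamma-1$ chords has ring number $\gamma$. Chords may cross, and they may be long paths that carry terminals of their own.

The exact algorithms that we know for arbitrary graphs of bounded cyclomatic number need small capacities. Bentz [1] and Ganian and Ordyniak [10] treat unit capacities. Brand et al. [3] take the largest capacity as a further parameter. Bounded treewidth does not help, since routing is NP-complete on series-parallel graphs [18], and with binary capacities it is NP-complete for three commodities and bounded pathwidth [2]. Karzanov [15] proves that a fractionally feasible Eulerian planar instance has a routing if every demand lies on one of three given faces. This covers Eulerian feasibility for two rings, but not costs.

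The answer to our question involves *Exact Matching* [20]: does a graph with red and blue edges have a perfect matching with exactly $r$ red edges? This problem has a randomized polynomial algorithm [17]. Recent preprints give a deterministic polynomial algorithm for bipartite graphs [6] and a subexponential one for general graphs [11]. To our knowledge, membership in P is open in general. We prove the following.

- An optimal routing can be found in randomized time $L^{O(\gamma^2)}W^{O(1)}$, and in randomized time $(L+K)^{O(\gamma)}W^{O(1)}$ (Theorems 3 and 5).
- For fixed $\gamma$ and uniform unary costs, the problem reduces deterministically to Exact Matching (Theorem 6).
- For $\gamma\le2$ and uniform binary costs, it is solvable in deterministic polynomial time (Theorem 7).
- Exact Matching reduces to feasibility with unit demands on the subdivisions of one series-parallel graph with $\gamma=4$ (Theorem 10).
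- Feasibility with unit demands is W[1]-hard in $\gamma$, and the exponent $O(\gamma)$ is optimal under the randomized Exponential Time Hypothesis (Theorem 11).

The algorithms rest on the fact that the capacities along a path of degree-two nodes can be expressed by a matching. We combine this with the Pfaffian method [4, 17] and with proximity arguments in the style of [5, 7, 16]. A link between circular structure and bipartite Exact Matching was found earlier by Hochbaum and Levin [13], for weighted cyclic scheduling. Our lower bound uses no weights and reaches general graphs.

Two questions are left open. We do not know whether routing on three rings has a deterministic polynomial algorithm. For $\gamma\ge3$, we also do not know whether binary costs can be handled exactly in randomized polynomial time.

## 2 Routing in Multi-Ring Networks

### 2.1 Feasibility

All paths between two given nodes enter and leave the same blocks at the same nodes. The problem therefore splits into one problem per block. Bridges are trivial, so we assume that $G$ is 2-connected with cyclomatic number $\gamma\ge1$.

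The *hubs* of $G$ are its nodes of degree at least three, or two arbitrary nodes if $G$ is a ring. They divide $G$ into paths called *bars*. Counting degrees shows that the number $d$ of bars is at most $3\gamma$. We orient each bar from left to right.

We may assume that no demand ends at a hub. If some do end at a hub $v$, subdivide an edge at $v$ by a new node $v'$ and move their ends to $v'$. Give $vv'$ capacity $K$ and cost zero, and let the other half of the edge keep the old data. The optimum is unchanged, because a walk can always be shortened to a path.

Each unit of demand now has two *ends* at inner nodes of bars. An end of a path *points left* if the path leaves it along the edge on its left, and otherwise it *points right*. We use the following notation.

- $e_B$ is the first edge of the bar $B$, and $y_B=\ell(e_B)$.
- For an edge $e$ of $B$, $S_e$ is the set of inner nodes of $B$ to the left of $e$.
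- $D(S)$ is the number of ends at nodes of $S$. It does not depend on the routing.
- $X(S)$ is the number of those ends that point left. For a fractional flow, we count them with their flow values.

**Fact 1**

1. *Two nodes are joined by at most $2^\gamma$ simple paths.*
2. *If a flow satisfies (1), then every edge $e$ of a bar $B$ has load*
$$\ell(e)=y_B+D(S_e)-2X(S_e).\tag{3}$$

Indeed, the paths between two nodes lie in one coset of the binary cycle space. Also, when we pass an inner node $v$ from left to right, the load loses $X(v)$ and gains $D(v)-X(v)$.

### 2.2 A Minimum Cost Routing Algorithm

In this subsection we split the demands into $K$ unit demands.

**The Matching Graph**

For each bar $B$ we guess $y_B\in\{0,\dots,K\}$ and the number $\lambda_B$ of its ends that point left. There are $(K+1)^{O(d)}$ guesses. By (3), the capacity constraint of an edge $e$ of $B$ becomes

$$X(S_e)\ge r_e:=\left\lceil\frac{y_B+D(S_e)-u(e)}{2}\right\rceil.\tag{4}$$

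We discard the guess if some $r_e$ exceeds $\lambda_B$.

A *pattern* assigns a direction to each of the $2K$ ends. It is *admissible* if it satisfies (4) and exactly $\lambda_B$ ends point left in each bar $B$. Fix an order $s_f,t_f$ on the ends of each demand $f$, with $s_f$ on the left when they share a bar. A pattern gives $f$ one of the four *types* LL, LR, RL, RR, and every path for $f$ has one of these types.

The graph $\Gamma(y,\lambda)$ is built as follows.

1. Each demand $f$ contributes a triangle on its own three vertices $s_f,t_f,m_f$.
2. Each bar $B$ contributes *slots* $(B,1),\dots,(B,\lambda_B)$. Slot $(B,j)$ is joined to an end in $B$ if that end lies in $S_e$ for every edge $e$ of $B$ with $r_e\ge j$.
3. The vertices $m_f$ form a clique. If the total number of vertices is odd, one more vertex is added to this clique.

A perfect matching defines a pattern in which the ends matched to slots point left.

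**Lemma 2** *The patterns of the perfect matchings of $\Gamma(y,\lambda)$ are exactly the admissible patterns. In a perfect matching, $f$ has type RR, RL or LR if the matching contains $s_ft_f$, $s_fm_f$ or $t_fm_f$ respectively. It has type LL if the matching contains none of these edges.*

**Proof:** In a perfect matching, the slots of $B$ are matched to $\lambda_B$ ends in $B$, and the first $r_e$ slots are matched into $S_e$. Hence the pattern is admissible. An end that is not matched to a slot is matched inside its triangle, which gives the second assertion.

Conversely, take an admissible pattern. In each bar, list the ends that point left in left-to-right order, and match the $j$th of them to slot $j$. These edges exist by (4). Cover the remaining ends by the triangle edges named in the statement. The uncovered vertices are even in number and form a clique, so the matching can be completed. □

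**Algorithm Description**

The graph $\Gamma(y,\lambda)$ controls only the directions of the ends. We must also choose the paths, and check that they put load $y_B$ on $e_B$. Both tasks are done algebraically.

Let $C$ be $K$ times the largest path cost. Introduce variables $z_0$, $z_B$ for the bars, $a_{f,P}$ for the paths, and $b_\varepsilon$ for the edges $\varepsilon$ of $\Gamma(y,\lambda)$. For each demand $f$ and type $\tau$, put

$$\phi_{f,\tau}=\sum_{P\text{ of type }\tau}a_{f,P}\,z_0^{w^f(P)}\prod_{B:\,e_B\in P}z_B .$$

Add the term $z_0^{C+1}$ to $\phi_{f,LL}$. This term represents a fictitious path of prohibitive cost and keeps $\phi_{f,LL}$ nonzero.

Let $T$ be the skew-symmetric matrix with entry $\pm b_\varepsilon$ for each edge $\varepsilon$. Multiply the entries of the triangle edge that signals type $\tau$ for $f$ by $\phi_{f,\tau}/\phi_{f,LL}$. Define

$$\Phi=\operatorname{Pf}(T)\prod_f\phi_{f,LL},$$

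and let $\Phi_c$ be the coefficient of $z_0^c\prod_Bz_B^{y_B}$ in $\Phi$.

> ROUTE
> For each guess $(y,\lambda)$ and each $c\in\{0,\dots,C\}$
> &emsp;Test whether $\Phi_c\ne0$, using random values for $a,b$
> EndFor
> If every test fails, Output(infeasible)
> Fix a successful $(y,\lambda,c)$ with $c$ minimum
> For each pair $(f,P)$
> &emsp;Set $a_{f,P}:=0$ permanently if a new test shows that $\Phi_c$ stays nonzero
> EndFor
> Output the remaining paths if they form a feasible routing

**Proof of Correctness**

**Theorem 3** ROUTE *runs in time $(L+K)^{O(\gamma)}W^{O(1)}$ and never outputs an infeasible routing. If a feasible routing exists, it outputs an optimal one with probability at least $1/2$.*

**Proof:** Write $\tau(M,f)$ for the type of $f$ in a perfect matching $M$. Expanding the Pfaffian and applying Lemma 2 gives

$$\Phi=\sum_M\pm\prod_{\varepsilon\in M}b_\varepsilon\prod_f\phi_{f,\tau(M,f)} .$$

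In particular, $\Phi$ is a polynomial.

For $c\le C$, the fictitious paths do not contribute to $\Phi_c$. Its terms correspond to a matching $M$ together with a routing that has the pattern of $M$, cost $c$, and load $y_B$ on each $e_B$. Different choices give different monomials in $a,b$, so nothing cancels. By (4) and Lemma 2, $\Phi_c\ne0$ if and only if some feasible routing has parameters $(y,\lambda)$ and cost $c$. This remains true when some paths are forbidden by setting $a_{f,P}=0$. So if no test errs, the last loop leaves exactly the paths of one optimal routing.

To perform a test, give random positive integer values to $b$ and to the surviving variables $a$. At positive values of $z$ we have $\phi_{f,LL}>0$, so $\Phi$ can be evaluated by rational elimination. Its degree is at most $K$ in each $z_B$ and at most $K(C+1)$ in $z_0$. Hence interpolation yields $\Phi_c$ within the stated time.

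The degree of $\Phi_c$ in $a,b$ is $O(K)$. By the Schwartz–Zippel lemma, a sampling range of size $O(K)$ times the number of tests makes all tests correct with probability at least $1/2$. □

The error probability is reduced by repetition, which we do when there are several blocks.

### 2.3 A Version with Polynomial Running Time

Theorem 3 is polynomial in $K$ rather than in $\log K$. We now show that linear programming correctly routes all but polynomially many units. Let $N\le2^\gamma|F|+|E|$ be the number of path variables plus the number of edges, and put

$$\Delta=2(2n+1)^2,\qquad g=\Delta(2d\Delta+1)^d .$$

**Lemma 4** *Let $x^*$ be a rational optimal flow. If a feasible routing exists, then some optimal routing $x$ satisfies $\|x-x^*\|_1\le Ng$.*

**Proof:** Extend each flow by its half-slacks $\sigma_e=(u(e)-\ell(e))/2$. By (3), a vector $(\xi,\sigma)$ can be added to an extended flow without disturbing (1) or the equations $\ell(e)+2\sigma_e=u(e)$ exactly when

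- (a) $\sum_P\xi_f(P)=0$ for each demand $f$;
- (b) $\sigma_{e'}-\sigma_e-X(v)=0$ for each inner node $v$, with $e$ on its left and $e'$ on its right;
- (c) $2\sigma_{e_B}+y_B=0$ for each bar $B$.

Here $X$ and $y$ are evaluated on $\xi$. A sum of vectors is *conformal* if no cancellation occurs in any coordinate. We claim that every integer solution of (a)–(c) is a conformal sum of integer solutions of $\ell_1$-norm at most $g$.

By (a), such a solution is a conformal sum of *atoms*. An atom either changes one $\sigma_e$ by $\pm1$, or moves one unit of a demand from one path to another. The left side of (b) maps each atom to an integer vector of $\ell_1$-norm at most 2, and these images sum to zero. Partition the atoms into minimal groups whose images sum to zero.

Order each group as follows. Whenever the current partial sum of images is nonzero, choose a nonzero coordinate of it, and continue with an atom whose image has the opposite sign there. All partial sums then have $\ell_1$-norm at most 2, and by minimality they are distinct. So a group has at most $(2n+1)^2$ atoms.

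The sum of a group satisfies (a) and (b) and has $\ell_1$-norm at most $\Delta$. The left side of (c) maps it to a vector in $\mathbb Z^d$ of $\ell_\infty$-norm at most $\Delta$, and these vectors again sum to zero. Partition the groups into minimal families with zero sum.

The Steinitz lemma [12] states that vectors in $\mathbb R^d$ of norm at most $\Delta$ with zero sum can be ordered so that every partial sum has norm at most $d\Delta$. In a minimal family the partial sums are distinct, so it contains at most $(2d\Delta+1)^d$ groups. This proves the claim.

Now let $x^\circ$ be an optimal routing, and regard $x^\circ$ and $x^*$ as extended flows. Apply the claim to an integer multiple of $x^\circ-x^*$, and then apply Carathéodory's theorem. We obtain a conformal sum

$$x^\circ-x^*=\sum_{i=1}^N\theta_ig_i,\qquad\theta_i\ge0,$$

where each $g_i$ is an integer solution of (a)–(c) of norm at most $g$.

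Put $\delta=\sum_i\lfloor\theta_i\rfloor g_i$. Both $x^*+\delta$ and $x^\circ-\delta$ lie coordinatewise between $x^*$ and $x^\circ$, so both are feasible. Optimality of $x^*$ shows that $\delta$ has nonnegative cost. Thus $x^\circ-\delta$ is an optimal routing, and it is within $Ng$ of $x^*$. □

**Theorem 5** *The guarantees of Theorem 3 can be achieved in time $L^{O(\gamma^2)}W^{O(1)}$.*

**Proof:** Solve the linear program, stopping if it is infeasible. On each path, route $\max\{0,\lceil x_f^*(P)-Ng\rceil\}$ units in advance. This is at most $x^*_f(P)$, so it respects the capacities. By Lemma 4, it extends to an optimal routing if a feasible routing exists. At most $N^2g=L^{O(\gamma)}$ units remain, and we apply ROUTE to them with the residual capacities. □

For uniform costs, the only randomness needed is that needed for Exact Matching.

**Theorem 6** *Fix $\gamma$ and suppose that costs are uniform. With an oracle for Exact Matching, an optimal routing can be found, or infeasibility established, in deterministic time polynomial in $L$ and $W$.*

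**Proof:** As in Theorem 5, we reduce to polynomially many unit demands and guess $(y,\lambda)$.

The *core* of a path is its subpath between its first and last hubs, and is empty if the path meets no hub. The rest of the path is its *outer part*. The outer part is determined by the demand and the type. If a demand has no path of some type, we give that type outer cost zero.

In a pattern, the *class* of $f$ consists of the bar of $s_f$, the bar of $t_f$ and the type of $f$. There are at most $4d^2$ classes. The set of possible cores depends only on the class, and the class and core together determine which edges $e_B$ a path uses.

Guess how many demands of each class use each possible core, and guess the total cost of the outer parts. There are polynomially many guesses. Each determines the loads on the edges $e_B$ and, since costs are uniform, the total cost. Keep the guesses for which these loads equal $y$. By Lemma 2, such a guess is realized by a feasible routing exactly when $\Gamma(y,\lambda)$ has a perfect matching with the prescribed class sizes and outer cost.

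The class sizes and the outer cost are affine functions of the incidence vector of the matching, with polynomially bounded integer coefficients. All perfect matchings have the same size, so we may shift the coefficients to be nonnegative. There are boundedly many functions, so we may combine them as the digits of one polynomially bounded weight.

Colour the edges of weight zero blue. Replace an edge of weight $k\ge1$ by a path of $2k-1$ edges, alternately red and blue and beginning with red. The result is an instance of Exact Matching. We choose the cheapest realizable guess, recover a matching by deleting edges one at a time, and distribute the cores arbitrarily within each class. □

### 2.4 A Deterministic Algorithm for Two Rings

A 2-connected graph with $\gamma\le2$ has two hubs, joined by two or three bars. We can handle any fixed number of bars between two hubs.

**Theorem 7** *Fix $\gamma$. Suppose that costs are uniform and that every block has at most two nodes of degree three or more within that block. Then an optimal routing can be found, or infeasibility established, in deterministic time polynomial in $L$. This applies in particular to all graphs with $\gamma\le2$.*

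**Proof:** We use Theorem 2 of Lassota and Ligthart [16]. It states that an integer program $\min\{c^\top x:Ax=b,\ l\le x\le l',\ x\text{ integer}\}$ is fixed-parameter tractable in the number of columns of $A$ whose $\ell_1$-norm exceeds 2.

Orient all bars from the same hub. A demand is *local* if its ends lie in one bar, and *global* otherwise. A local demand uses either its *direct* path within that bar, or a *detour* that traverses another bar. A global path traverses a third bar exactly when its ends point in different directions.

The next lemma adapts the removal of opposing pairs on a ring [22, 23].

**Lemma 8** *If a feasible routing exists, there is an optimal one for which every bar $B$ has nodes $p,q$, with $p$ strictly left of $q$, such that:*

1. *if a local demand of $B$ uses a detour, then its direct path contains the subpath from $p$ to $q$;*
2. *in $B$, the ends of global paths at or left of $p$ point left, and those at or right of $q$ point right.*

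**Proof:** Choose an optimal routing of minimum total length. Suppose it contains a detour $Q$ for a demand with direct path $I$. We claim that no path $P$ of the routing properly contains $I$. Such a path would share an edge with $Q$. Replace $Q$ by $I$, and replace the subpath $I$ of $P$ by $Q$. This preserves all loads, but the new walk repeats an edge and can be shortened, a contradiction.

If no local demand of $B$ uses a detour, take $p,q$ to be the hubs. Otherwise, consider the direct paths of the demands of $B$ that use detours. Any two share an edge, since otherwise a detour of one would properly contain the other. Let their intersection run from $p$ to $q$. Then (1) of the lemma holds. A global path violating (2) of the lemma would properly contain a direct path that begins at $p$ or one that ends at $q$. □

For every bar $B$, guess $p$, $q$ and the parity $\pi_B\in\{0,1\}$ of $y_B$. There are at most $(2n^2)^d$ guesses. We use the following integer variables.

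- For each edge $e$ of $B$, the variable $\rho_e$ represents $X(S_e)-(y_B-\pi_B)/2$. By (3), the load of $e$ is $\pi_B+D(S_e)-2\rho_e$. Requiring this load to lie in $[0,u(e)]$ gives bounds on $\rho_e$, and the cost is affine in $\rho$.
- For a global demand $f$ with an end at $v$, the variable $\xi_{f,v}\in[0,h(f)]$ counts its units that point left at $v$. It is fixed at $h(f)$ or $0$ when Lemma 8 requires this.
- For a global demand $f$, the variables $\mu_f^+,\mu_f^-\in[0,h(f)]$ count its units of types LR and RL.
- For a local demand $f$, the variable $o_f\in[0,h(f)]$ counts its detours. It is fixed at $0$ when Lemma 8 requires this.
- For each bar $B$, the variable $\kappa_B\in[0,K]$ counts the paths that traverse $B$.

Here $X(v)$ is the sum of the variables $\xi_{f,v}$, the terms $o_f$ for local demands with $s_f=v$, and the terms $h(f)-o_f$ for local demands with $t_f=v$. Let $O_B$ and $\Xi_B$ be the sums of the variables $o$ and $\xi$ that belong to $B$. The equations are

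$$\rho_{e'}-\rho_e=X(v)\quad\text{for each inner node $v$, with $e$ on its left and $e'$ on its right},\tag{5}$$

$$\xi_{f,s_f}-\xi_{f,t_f}=\mu_f^+-\mu_f^-\quad\text{for each global demand }f,\tag{6}$$

$$\pi_B-2\rho_{e_B}=\kappa_B+O_B+\Xi_B\quad\text{for each bar }B,\tag{7}$$

$$\sum_B\kappa_B=\sum_f(\mu_f^++\mu_f^-)+\sum_BO_B.\tag{8}$$

For the correct guess, the routing of Lemma 8 gives a solution of the same cost.

Conversely, take any solution. For a global demand, send $\min(\xi_{f,s_f},\xi_{f,t_f})$ units through the left hub and $h(f)-\max(\xi_{f,s_f},\xi_{f,t_f})$ units through the right hub. Each of the remaining units, of which there are at most $\mu_f^++\mu_f^-$, needs one traversal of a bar. So does each detour. Equation (8) supplies enough traversals, and we assign them arbitrarily. By (5) and (7), the resulting walks and the unused traversals put load $\pi_B+D(S_e)-2\rho_e$ on each edge $e$. Discarding the unused traversals and shortening the walks gives a feasible routing of no greater cost.

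It remains to put the program in the required form. Let $e_B'$ be the edge immediately right of $p$, and let $e_B''$ be the last edge of $B$. Summing (5), and using the variables fixed by Lemma 8, gives

$$O_B=\rho_{e'_B}-\rho_{e_B}+\text{constant},\qquad \Xi_B=\rho_{e''_B}-\rho_{e_B}+\text{constant}.$$

Substitute these expressions into (7) and (8). Apart from the at most $3d$ variables $\rho_{e_B},\rho_{e'_B},\rho_{e''_B}$, every variable now occurs in at most two equations, with coefficients $\pm1$. The theorem of Lassota and Ligthart therefore solves each program in polynomial time. □

**End Proof of Theorem 7.**

## 3 Lower Bounds

### 3.1 Encoding Matchings as Routings

For $d>2k\ge2$, let $\Theta(k,d)$ be the following graph. It contains a star with centre $a_0$ and leaves $a_1,\dots,a_k$, and one further node $b$. There are $d$ more edges, which we call the bars $1,\dots,d$, and all have right end $b$. Bars $2j-1$ and $2j$ have left end $a_j$ for $1\le j\le k$. The other bars have left end $a_0$. This graph is series-parallel and has ring number $d-1$.

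Fix positive integers $c_1,\dots,c_k$. A *layout* is a graph $J$ without isolated vertices, whose vertices are distinct pairs $(i,p)$ with $1\le i\le d$ and $p\in\mathbb Z$. Every edge $(i,p)(i',p')$ must satisfy $i\ne i'$ and

$$p+p'=\begin{cases}c_j&\text{if }\{i,i'\}=\{2j-1,2j\}\text{ with }1\le j\le k,\\0&\text{otherwise.}\end{cases}$$

In the first case the edge has *colour* $j$. We write $p(v)$ for the second coordinate of $v$, and $M_j$ for the edges of colour $j$ in a set $M$. Every edge set $M$ satisfies

$$\sum_vp(v)\deg_M(v)=\sum_jc_j|M_j|.\tag{9}$$

**Lemma 9** *Let $J$ be a layout, and let $m_1,\dots,m_k$ be integers with $\sum_jc_jm_j=\sum_vp(v)$. In polynomial time we can construct an instance with unit demands on a subdivision of $\Theta(k,d)$ that has a feasible routing if and only if $J$ has a perfect matching $M$ with $|M_j|=m_j$ for all $j$.*

**Proof:** Place the vertices $(i,p)$ on bar $i$ in increasing order of $p$, and let $n_i$ be their number. Take $J$ as the demand graph. Set

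$$u(e)=n_i+D(S_e)-2|S_e|\quad\text{for $e$ on bar }i,\qquad u(a_0a_j)=n_{2j-1}+n_{2j}-2m_j .$$

The first quantity is nonnegative. If the second is negative, the required matching cannot exist, and we output a fixed infeasible instance.

Given the required matching, route its edges through the star and all other demands through $b$. Then $X(v)=1$ at every vertex of $J$, and every load equals its capacity.

Conversely, consider a feasible routing. The first and last edges of all the bars have total capacity $2|E(J)|$. Every path uses at least two of these edges, since its ends lie on different bars. Hence every path uses exactly two, and all of these edges are saturated. In particular, no path traverses a bar. So each demand is routed either through the star or through $b$.

Let $M$ be the set of demands routed through the star. Then $X(v)=\deg_M(v)$. On bar $i$, the first edge has load $n_i$, and these degrees sum to $n_i$. By (3), the capacities give $X(S_e)\ge|S_e|$.

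Thus along each bar, the partial sums of $\deg_M(v)-1$ are nonnegative and the total is zero. Since $p$ is strictly increasing along the bar, summation by parts gives

$$\sum_vp(v)\deg_M(v)\le\sum_vp(v),\tag{10}$$

with equality only if every degree is one.

On the other hand, $a_0a_j$ has load $n_{2j-1}+n_{2j}-2|M_j|$, so $|M_j|\ge m_j$. By (9), the left side of (10) is at least $\sum_jc_jm_j$, which equals the right side. Equality therefore holds throughout. So $M$ is a perfect matching and, as each $c_j$ is positive, $|M_j|=m_j$ for all $j$. □

### 3.2 Four Rings

**Theorem 10** *Exact Matching reduces in polynomial time to the feasibility of routing unit demands on a subdivision of $\Theta(2,5)$. Consequently, for every fixed $\gamma\ge4$, feasibility of routing in graphs of ring number at most $\gamma$ is polynomial-time Turing equivalent to Exact Matching.*

**Proof:** Let $R$ be a red-blue graph with vertices $1,\dots,\nu$ and edges numbered $1,\dots,\mu$, and let $r$ be the target. We may assume that $\nu$ is even. Put $\chi_e=1$ if edge $e$ is red and $\chi_e=0$ otherwise. Let $q=2\mu+1$, $c_1=1$ and $c_2=q$.

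For $p\ge1$, define two paths, called *pieces*:

$$A_p=(1,p),\ (3,-p),\ (5,p),\ (2,-p),$$

$$A'_p=(3,p),\ (5,-p),\ (2,p),\ (4,-p).$$

Their edges obey the layout rule and have no colour. All the pieces are pairwise disjoint, and none contains a vertex $(4,p)$ with $p>0$. The last vertex of $A_p$ may be joined to the first vertex of $A_{p+1}$ by an edge of colour 1. The last vertex of $A'_p$ may be joined to the first vertex of $A'_{p+q}$ by an edge of colour 2.

**Vertices:** For a vertex $i$ of $R$, join the pieces $A_p$ with $2qi\le p<2q(i+1)$ in order, and delete the last vertex. This gives a path $T_i$ with an odd number of vertices. Its vertices $(1,p)$ occupy odd positions, and it has no edge of colour 2.

**Edges:** For the edge of $R$ numbered $e$, with ends $i$ and $j$, put

$$p_e=2qi+e+q\chi_e,\qquad p'_e=2qj+q-e .$$

Then $(1,p_e)\in T_i$ and $(1,p_e')\in T_j$. Form the two chains

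$$A'_e,\ A'_{e+q},\ \dots,\ A'_{p_e}\qquad\text{and}\qquad A'_{q-e},\ A'_{2q-e},\ \dots,\ A'_{p'_e}.$$

In the second chain, replace the first vertex $(3,q-e)$ by $(4,q-e)$. Its edge to $(5,e-q)$ still obeys the layout rule. Now add the edges

$$(3,e)(4,q-e),\qquad(4,-p_e)(1,p_e),\qquad(4,-p'_e)(1,p'_e).$$

The first has colour 2, and the other two have no colour.

We obtain a path from $T_i$ to $T_j$, the *wire* of $e$. Its interior consists of $2i+2j+2+\chi_e$ pieces, and consecutive pieces are linked by edges of colour 2. Distinct chains use distinct residues modulo $q$, so they are disjoint. The paths $T_i$ and the wires therefore form a layout $J$ of polynomial size.

In a perfect matching of $J$, the edges along a wire alternate. Hence a wire is either *on*, using both of its end edges and all its links, or *off*, using none of them.

Only vertices in odd positions of $T_i$ have neighbours outside $T_i$, and they outnumber those in even positions by one. So exactly one wire at $T_i$ is on. Conversely, deleting any vertex in an odd position from $T_i$ leaves a graph with a unique perfect matching. The perfect matchings of $J$ thus correspond bijectively to those of $R$.

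If a perfect matching $M'$ of $R$ has $r'$ red edges, then the corresponding matching of $J$ has

$$\sum_{e=ij\in M'}(2i+2j+1+\chi_e)=\nu(\nu+1)+\frac{\nu}{2}+r'$$

edges of colour 2. Set

$$m_2=\nu(\nu+1)+\frac\nu2+r,\qquad m_1=\sum_vp(v)-qm_2 .$$

By (9), a perfect matching of $J$ with $m_2$ edges of colour 2 has $m_1$ edges of colour 1. Lemma 9 now gives the reduction. The reverse reduction is Theorem 6 with zero costs. □

### 3.3 Many Rings

**Theorem 11** *Feasibility of routing unit demands in series-parallel graphs is W[1]-hard with parameter $\gamma$. Under the Exponential Time Hypothesis, it has no algorithm with running time $F(\gamma)L^{o(\gamma)}$, for any function $F$. Under the randomized version of the hypothesis, the same holds for randomized algorithms.*

**Proof:** In *Multidimensional Subset Sum* we are given nonzero vectors in $\mathbb Z_+^k$ and a target $t$, all in unary. We must decide whether some subfamily sums to $t$. This problem is W[1]-hard in $k$ [9].

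We construct a layout for $\Theta(k+1,2k+7)$ with every $c_j=1$. Call the five bars at $a_0$ by the names $\alpha,\beta,\alpha',\beta',\zeta$. A *step of colour $j$* is a path

$$(\alpha,p),\ (2j-1,-p),\ (2j,p+1),\ (\beta,-p-1),\ (\alpha,p+1).$$

Only its second edge is coloured.

Give each input vector $s$ its own interval of integers $[p_0,p_1]$, with $p_1-p_0=\|s\|_1$ and with different intervals disjoint. Join $(\alpha,p_0)$ to $(\alpha,p_1)$ by consecutive steps, $s_j$ of them of colour $j$. Extend this path by $(\zeta,-p_0)$ at its beginning and $(\zeta,-p_1)$ at its end. Build a second path between the same two ends, with $\alpha',\beta'$ in place of $\alpha,\beta$ and with every step of colour $k+1$.

Each path has $4\|s\|_1+2$ edges, and its coloured edges occupy odd positions. Together the two paths form an even cycle. One perfect matching of this cycle contains all coloured edges of the first path and none of the second. The other does the opposite.

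Let $J$ be the union of these disjoint cycles. Put $m_j=t_j$ for $j\le k$, and $m_{k+1}=\sum_s\|s\|_1-\|t\|_1$. Applying (9) to any perfect matching of $J$ shows that $\sum_vp(v)=\sum_s\|s\|_1=\sum_jm_j$. A perfect matching with these colour counts exists exactly when some subfamily sums to $t$. So Lemma 9 gives a polynomial reduction with $\gamma=2k+6$.

For the second assertion, consider positive 1-in-3 satisfiability with $m$ clauses. This asks for a $0,1$ solution of $Ax=\mathbf 1$, where every row of $A$ has sum three. By sparsification [14] and the linear-size reduction from 3-SAT [21], the hypothesis excludes running time $2^{o(m)}$.

Divide the rows into $k$ groups of at most $\lceil m/k\rceil$ rows, and read each group as the digits of a number in base four. No carries can occur. We obtain an equivalent instance of Multidimensional Subset Sum, and hence a routing instance with $\gamma=2k+6$ and length $m^{O(1)}2^{O(m/k)}$. Taking $k$ to be a large constant, an algorithm with running time $F(\gamma)L^{o(\gamma)}$ would solve the original problem in time $O(2^{\epsilon m})$ for every $\epsilon>0$. This contradicts the hypothesis. The reduction is deterministic, so it applies equally to randomized algorithms. □

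For unit demands and zero costs, Theorem 3 gives running time $L^{O(\gamma)}$. Under the randomized hypothesis, its exponent is therefore optimal up to a constant factor.

## References

[1] C. Bentz, Edge disjoint paths and multicut problems in graphs generalizing the trees, Report CEDRIC-05-948, CNAM (2005).

[2] H. L. Bodlaender, I. Mannens, J. J. Oostveen, S. Pandey, E. J. van Leeuwen, The parameterised complexity of integer multicommodity flow, arXiv:2310.05784 (2023).

[3] C. Brand, R. Ganian, S. Kalyanasundaram, F. Mc Inerney, The complexity of optimizing atomic congestion, *Proc. AAAI* (2024); arXiv:2312.10219.

[4] P. M. Camerini, G. Galbiati, F. Maffioli, Random pseudo-polynomial algorithms for exact matroid problems, *J. Algorithms*, **13**, (1992) 258-273.

[5] W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos, Sensitivity theorems in integer linear programming, *Math. Programming*, **34**, (1986) 251-264.

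[6] Y. Du, Bipartite exact matching in P, arXiv:2604.01571 (2026).

[7] F. Eisenbrand, R. Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma, *ACM Trans. Algorithms*, **16**, (2020) article 5.

[8] A. Frank, Edge-disjoint paths in planar graphs, *J. Combinatorial Theory B*, **39**, (1985) 164-178.

[9] R. Ganian, F. Klute, S. Ordyniak, On structural parameterizations of the bounded-degree vertex deletion problem, *Algorithmica*, **83**, (2021) 297-336.

[10] R. Ganian, S. Ordyniak, The power of cut-based parameters for computing edge disjoint paths, *Proc. WG*, (2019) 190-204.

[11] D. Goel, Deterministic exact matching in subexponential time, arXiv:2612.04427 (2026).

[12] V. S. Grinberg, S. V. Sevast'yanov, Value of the Steinitz constant, *Functional Analysis and Its Applications*, **14**, (1980) 125-126.

[13] D. S. Hochbaum, A. Levin, Cyclical scheduling and multi-shift scheduling: complexity and approximation algorithms, *Discrete Optimization*, **3**, (2006) 327-340.

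[14] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.*, **63**, (2001) 512-530.

[15] A. V. Karzanov, Paths and metrics in a planar graph with three or more holes, II: Paths, *J. Combinatorial Theory B*, **60**, (1994) 19-35.

[16] A. Lassota, K. Ligthart, Parameterized algorithms for matching integer programs with additional rows and columns, *Proc. ICALP* (2025); arXiv:2503.05548.

[17] K. Mulmuley, U. V. Vazirani, V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica*, **7**, (1987) 105-113.

[18] T. Nishizeki, J. Vygen, X. Zhou, The edge-disjoint paths problem is NP-complete for series-parallel graphs, *Discrete Applied Math.*, **115**, (2001) 177-186.

[19] H. Okamura, P. Seymour, Multicommodity flows in planar graphs, *J. Combinatorial Theory B*, **31**, (1981) 75-81.

[20] C. H. Papadimitriou, M. Yannakakis, The complexity of restricted spanning tree problems, *Journal of the ACM*, **29**, (1982) 285-309.

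[21] T. J. Schaefer, The complexity of satisfiability problems, *Proc. STOC*, (1978) 216-226.

[22] A. Schrijver, P. Seymour, P. Winkler, The ring loading problem, *SIAM J. Discrete Math.*, **11**, (1998) 1-14.

[23] B. Shepherd, L. Zhang, A cycle augmentation algorithm for minimum cost multicommodity flows on a ring, *Discrete Applied Math.*, **110**, (2001) 301-315.
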